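# The Price of the Null Player Axiom in Data Markets with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A data market that pays per access decides who is paid by deciding whom to sample. Zhao, Lyu, Castro Fernandez and Kolar (2023) proposed such a market, with $n$ providers, budget $B$, and $K$ accesses per round. They state a regret bound of $\tilde O(\sqrt{mnKB})$ against a competitor that changes provider at most $m-1$ times. They also argue that *null* providers, whose updates never help, earn almost nothing. We determine how far this pair of guarantees can be improved.

Suppose that providers may be adversarial, that one is known not to be null, and that null providers may receive at most a fraction $q$ of the budget in expectation. For $n\ge4$, $K\le n$, $m\ge2$, $B/(mn)$ above a universal constant, and $q\ge\sqrt{mn/B}$, we prove that the minimax regret is
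$$\min\Big\{\sqrt{mnKB},\ \sqrt{mnB/q},\ (mn)^{1/3}B^{2/3}\Big\}$$
up to logarithmic factors. For large budgets, the original rate can therefore be improved by a factor of $\sqrt K$, yet it is optimal once the null share must vanish. We also give a stationary market in which, for $K\ge2$, the original sampler pays asymptotically the whole budget to a provider that always returns zero.

## 1. Introduction

A data market has to spend a consumer's money on useful data (*budget allocation*) and divide that money fairly among providers (*revenue allocation*). Zhao et al. (2023) handle both with one mechanism. An online stochastic mirror descent (OSMD) sampler chooses the providers that update the model, and every access is paid one unit.

Consider a clinic that buys model updates from other clinics. One of them does no work and always returns the zero update. The buyer wants the market to follow whichever clinic is currently most helpful. The other sellers want the idle clinic to go unpaid, as the null player axiom of Shapley (1953) requires. These wishes seem compatible, since a sampler that looks for helpful updates appears to have no use for the zero update.

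In this paper, we show that they conflict, and we measure the conflict. Splitting a round's accesses among several providers yields more observations, which is how a market can beat the rate $\sqrt{mnKB}$. Under a concave utility, however, the average of several noisy updates is better than its parts. The total improvement of the model is bounded, so the parts must accumulate *negative* marginal gains. The idle provider, whose gain is zero, then outperforms them. A market that learns quickly must either fall behind the idle provider or pay it.

**Contributions:** We work in the adversarial model of Section 3, where one provider is known not to be null. For $n\ge4$, $K\le n$, $m\ge2$ and $B\ge Cmn$, we prove a regret lower bound for every sampler whose null share is at most $q$. It uses only a scalar model with a quadratic utility. We give a sampler that matches the bound up to logarithmic factors when $q\ge\sqrt{mn/B}$, and for every $q$ when $m\le n$. Finally, we show that the null player property claimed for OSMD fails for $K\ge2$.

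**Notation:** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $L=\log(nB)$. The letters $c,C$ denote positive universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

**Organization:** Section 2 reviews earlier work and Section 3 defines the market. Section 4 presents our sampler and the matching bounds. Section 5 examines OSMD, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

Shapley-based payments for data were studied by Agarwal et al. (2019) and Ghorbani and Zou (2019), and free riding in federated learning by Fraboni et al. (2021). The closest work is Zhao et al. (2023), whose protocol and regret we adopt. They give no lower bound, and they analyze regret and payments separately. We do not use their regret theorem.

Switching regret goes back to Herbster and Warmuth (1998) and, for bandits, Auer et al. (2002). Seldin et al. (2014) showed that $K$ observations per round reduce regret by a factor of $\sqrt K$, and that priced observations lead to an exponent of $2/3$. Our unconstrained endpoint $q=1$ is the rate their work suggests. Our subject is the constrained problem, where observations have no stated price but acquire one through model averaging. Chen and Lu (2026) prove a different trade-off, between regret and the variability of pull counts in stochastic bandits.

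We borrow three techniques. Hiding a good arm in a random time window is due to Garivier and Moulines (2008). Our weight multiplier follows the biased estimates of Audibert and Bubeck (2010). Bubeck et al. (2019) obtain a negative quadratic variation term by biasing play toward the last arm according to its last reward. We apply the same kind of bias toward providers that may be null.

## 3. Preliminaries and Market Model

**Data Consumer.** The consumer supplies a utility $U:\mathbb R^d\to[0,1]$, an initial model $w^0$, and a budget $B=KT$.

**Data Providers.** In round $t=0,\dots,T-1$, provider $i$ has a *proposal* $x_i^t$, the model that would result from applying its update to $w^t$. Its marginal gain is
$$\Delta_i^t=U(x_i^t)-U(w^t).$$
The law of the proposals may depend arbitrarily on the past. A *market* consists of $U$, $w^0$ and these laws. A provider is *null* if $\Delta_i^t\le0$ after every possible history. It is *idle* if $x_i^t=w^t$ always.

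**Market Arbiter.** The arbiter maps its observed history to a distribution over access counts $k^t\in\mathbb Z_{\ge0}^n$ with $\sum_ik_i^t=K$. Given the past, $k^t$ is independent of the current proposals. The arbiter observes $x_i^t$ whenever $k_i^t\ge1$, pays $k_i^t$ to provider $i$, and sets
$$w^{t+1}=\frac1K\sum_ik_i^tx_i^t.$$
As in Algorithm 1 of Zhao et al., a provider drawn several times in a round returns one update, counted with multiplicity.

Let $\Gamma_m$ be the set of sequences in $[n]^T$ with at most $m-1$ changes. The regret is
$$R_B=\mathbb E\Big[\max_{(a^t)\in\Gamma_m}\sum_t\big(K\Delta^t_{a^t}-\langle k^t,\Delta^t\rangle\big)\Big].$$
The quantity inside the expectation never exceeds $B$.

If all providers are null, they necessarily receive the whole budget. We therefore designate provider 1 as known not to be null. An arbiter is **$q$-fair** if, in every market where provider 1 is not null, the expected total payment to null providers is at most $qB$. Define
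$$R^\star(q)=\inf_{q\text{-fair arbiters}}\ \sup_{\text{markets}}R_B,\qquad q\in(0,1].$$

## 4. Sampling under a Null Player Constraint

We begin with the arbiter's total marginal gain. Define the *averaging gap*
$$J^t=KU(w^{t+1})-\sum_ik_i^tU(x_i^t).$$
Then
$$\sum_t\langle k^t,\Delta^t\rangle=K\big(U(w^T)-U(w^0)\big)-\sum_tJ^t.\tag{1}$$
In a *pure* round, all accesses go to one provider and $J^t=0$. An arbiter that uses only pure rounds thus keeps up with every null provider without paying it, but sees only one update per round. A *mixed* round reveals more, at the possible cost $J^t$.

Algorithm 1 balances the two. A provider becomes *verified* once it has shown a positive gain, and verified providers compete through multiplicative weights. Each unverified provider has a weight $\lambda_i$, which grows when mixed rounds are frequent and shrinks when the provider harms the model. Large weights make mixed rounds rarer. To offset the lost information, the sampler spends its allowance $q$ preferentially when the utility is high.

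> **Algorithm 1: Sampler with a null share constraint**
>
> **Input:** $q,r\in[1/B,1]$. Set
> $$\beta=\tfrac1{200}\min\{q,\ r\max(r,q,1/K)\},\quad \eta=\tfrac{\beta K}{n},\quad \kappa=\tfrac{qr}4,\quad \delta=\tfrac1{nB},\quad \zeta=\tfrac\delta T.$$
> **Initialize:** $\mathcal V=\{1\}$, $\lambda_1=0$, and $\lambda_i=\eta\kappa/n$ for $i\ne1$. For each *level* $\varepsilon\in\{\frac12,\frac14,\dots\}$, let $\pi^{(\varepsilon)}$ be the point mass on provider 1.
>
> **In each round:**
>
> 1. Let $u=U(w^t)$ and $\Lambda=\sum_i\lambda_i$. Take the largest level $\varepsilon$ with $\varepsilon\Lambda\le\kappa$.
> 2. Let $p=(1-\zeta)\pi^{(\varepsilon)}+\zeta\,\mathrm{Unif}(\mathcal V)$, $\psi_i=p_i/(p_i+\delta)$ and $\phi_i=\max\{\psi_i,4\beta/\varepsilon\}$. Define
> $$P=\frac{p+u\lambda}{1+u\Lambda},\qquad P^{\rm mix}=\frac\phi n+\Big(1-\sum_l\frac{\phi_l}n\Big)p.$$
> 3. With probability $1-\varepsilon$, give all $K$ accesses to one provider drawn from $P$ (pure round). Otherwise draw $K$ times independently from $P^{\rm mix}$ (mixed round).
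> 4. Let $o_i=(1-\varepsilon)P_i+\varepsilon\big(1-(1-P_i^{\rm mix})^K\big)$, the probability of observing $i$. Put
> $$\hat\Delta_i=\frac{\Delta_i\mathbf 1\{k_i\ge1\}}{o_i},\qquad f_i=\frac1{1-\eta\hat\Delta_i},\qquad Z=\langle p,f\rangle,$$
> and update $\pi_i^{(\varepsilon)}\leftarrow p_if_i/Z$.
> 5. Add every $i$ with $\hat\Delta_i>0$ to $\mathcal V$ and set its $\lambda_i$ to zero. For the remaining $i\notin\mathcal V$, set
> $$\lambda_i\leftarrow\lambda_if_i\big(1+\eta(\varepsilon-r)\big)+\eta\kappa/n.$$

The sampler stays within the original protocol: each batch is drawn with replacement, either from $P^{\rm mix}$ or from a randomly chosen point mass.

### 4.1 Analysis of Budget Allocation

Let
$$F(q)=\min\Big\{\sqrt{mnKB},\ \sqrt{mnB/q},\ (mn)^{1/3}B^{2/3}\Big\}.$$
Our main result applies to every arbiter.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for $n\ge4$, $K\le n$, $m\ge2$, $B\ge Cmn$ and $q\in(0,1]$:*

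*(a) $R^\star(q)\ge cF(q)$.*

*(b) If also $m\le n$, then $R^\star(q)\ge c\min\{B,mn/q\}$.*

*Both bounds already hold for scalar models with $U(w)=(1-w^2)_+$.*

The markets used for (a) may react to the arbiter: everyone returns a zero update when the idle provider's expected share of the next batch is large. This feature is unnecessary when $q\le cF(q)/B$. In that case the non-idle proposals are independent random variables whose laws are fixed in advance.

**Theorem 4.2.** *Let $n\ge4$, $K\le n$ and $m\ge1$. Algorithm 1 is $q$-fair, and in every market*
$$R_B\le C\big(rB+mnL^2/\beta\big).$$
*Consequently, for every $q\in(0,1]$,*
$$R^\star(q)\le C\big(L\,F(q)+\min\{B,\,L^2mn/q\}\big).$$

Under the hypotheses of Theorem 4.1, the two results give $R^\star(q)=\tilde\Theta(F(q))$ for $q\ge\sqrt{mn/B}$, because then $mn/q\le\sqrt{mnB}\le F(q)$. If $m\le n$, they give the whole curve:
$$R^\star(q)=\tilde\Theta\big(F(q)+\min\{B,mn/q\}\big),\qquad 0<q\le1.$$

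### 4.2 Analysis of Revenue Allocation

Assume the hypotheses of Theorem 4.1 and $B\ge mnK^3$. Then $F(q)=\sqrt{mnB\min\{K,1/q\}}$, which has three consequences.

- **No constraint.** If null providers may be paid freely, the minimax regret is $\tilde\Theta(\sqrt{mnB})$ for every batch size.
- **Null player.** Every arbiter with null share at most $1/K$ has worst-case regret at least $c\sqrt{mnKB}$. For fixed $n,K,m$, this eventually covers every family of arbiters whose null share tends to zero, however slowly. Among such arbiters, the rate stated by Zhao et al. cannot be improved beyond logarithmic factors.
- **Exchange rate.** An arbiter with worst-case regret $R<c\sqrt{mnKB}$ has worst-case null share at least $c^2mnB/R^2$. Dividing the regret $\sqrt{mnKB}$ by a factor $\ell>1/c$ thus sends at least $c^2\ell^2B/K$ to null providers in the worst case. A saving of order $\sqrt B$ in regret costs a payment linear in $B$.

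## 5. Evaluation of the OSMD Sampler

We now examine the original sampler on an explicit market. It starts from the uniform distribution, draws $K$ times from $p^t$, and updates
$$\tilde p_i=p_i^t\exp\Big(\frac{\eta k_i^t\Delta_i^t}{Kp_i^t}\Big),\qquad p_i^{t+1}=\max\{\alpha/n,\ \chi\tilde p_i\},\tag{2}$$
where $\chi$ normalizes the sum to one. Zhao et al. argue that a null provider's probability decreases toward $\alpha/n$. But when the other gains are negative, normalization makes it increase.

**Proposition 5.1.** *Fix $n\ge2$ and $K\ge2$. Let $U(w)=(1-w^2)_+$ and $w^0=1$. Let provider $n$ be idle, and let all other proposals be independent and uniform on $\{-\frac12,\frac12\}$. If $\alpha\to0$, $\eta\to0$ and $\eta T\to\infty$, then the expected share of the budget that OSMD pays to provider $n$ tends to one.*

For fixed $m$, this covers the recommended tuning $\alpha=\sqrt{n/B}$, $\eta=\sqrt{m\log(nB)/(nT)}$. The other providers are honest: each reports an unbiased sample of the optimal parameter $0$. Accessing the idle provider merely shortens the step, and the market pays full price for that.

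## 6. Conclusion

We determined, up to logarithmic factors and in the ranges of Section 4.1, the regret that a pay-per-access market must accept in order to limit payments to null providers. For large budgets, the factor $\sqrt K$ in the original bound is the price of the null player axiom.

The cases $m=1$ and $K>n$ remain open, as does the need for reactive providers when $q$ is large. Our bounds concern regret in marginal gains, not the accuracy of the final model. Identity (1) suggests studying objectives that credit the averaging gap to the providers who create it.

## A. Technical Proofs

### A.1 Proof of Theorem 4.1

Fix a $q$-fair arbiter. Let $c\le2^{-14}$ be a constant chosen below, and take $C=c^{-2}$. Put $\mu=mn/B\le c^2$ and $r=cF(q)/B$. Since $\sqrt\mu\le F(q)/B\le1$ and $K\le n$,
$$m/T\le\mu\le r\le c.\tag{3}$$

**Common construction.** Let $U(w)=(1-w^2)_+$ and $w^0=1$. Provider 1, the *anchor*, proposes $2^{-1/2}$, which has utility $\frac12$. It improves $w^0$, so it is not null.

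Given integers $M,W,\tau$ with $2M\le m$ and $MW\tau\le T$, cut the last $MW\tau$ rounds into $M$ epochs. Each epoch consists of $W$ windows of length $\tau$. Independently for each epoch $j$, let $\theta_j=\emptyset$ with probability $\frac12$. Otherwise let $\theta_j=(i,\omega)$ be a uniformly random pair of a *candidate* provider and a window of that epoch. In that case $i$ is *good* during $\omega$, and then copies the anchor until the epoch ends. At all other times candidates are *bad*.

The *tracking competitor* uses $i$ from the start of $\omega$ to the end of the epoch, and otherwise uses the anchor. It belongs to $\Gamma_m$.

Expectations include the draw of $\theta$. We write $\mathbb E_{j,\sigma}$ for conditioning on $\theta_j=\sigma$. For every $Y\ge0$,
$$\mathbb E_{j,\emptyset}Y\le2\,\mathbb EY.\tag{4}$$

#### Part (a)

Suppose that $R_B\le rB$ in every market below. We distinguish two cases.

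- *Case I: $q\le2^{-14}$.* Set $g=2^{10}(q+r)$ and make provider $n$ idle.
- *Case II: $q>2^{-14}$.* Set $g=2^{10}r$ and let provider $n$ copy the anchor.

In both cases $2^{10}r\le g\le\frac18$. The candidates are $2,\dots,n-1$. Bad proposals are Bernoulli$(\frac12+g)$ and good proposals are Bernoulli$(\frac12-g)$, all independent. Their mean utilities are $\frac12-g$ and $\frac12+g$ respectively.

Set
$$M=\lfloor m/2\rfloor,\qquad \tau=\Big\lceil\frac{64rT}{gM}\Big\rceil,\qquad W=\Big\lfloor\frac T{M\tau}\Big\rfloor,\qquad S=gKM\tau.$$
By (3), the number inside the ceiling is at least one. Hence $M\tau\le128rT/g\le T/8$, and
$$64rB\le S\le128rB,\qquad MW\tau\ge T/2,\qquad W\ge g/(256r).\tag{5}$$

In Case I we make one modification. A round $t\ge1$ is *frozen* if the arbiter's distribution in that round gives $k_n^t$ a mean above $gK/32$. In a frozen round every provider proposes $w^t$. Whether a round is frozen depends only on the observed history. All other rounds, including every round in Case II, are *live*. Fairness gives
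$$\mathbb E[\text{number of frozen rounds}]\le T/32,\tag{6}$$
because $qB/(gK/32)\le T/32$ in Case I.

Let $A$ count the accesses to bad providers in live rounds. Let $Q$ count the pairs $(t,i)$ for which $t$ is live, $i$ is bad, and $k_i^t\ge1$. Put $J=\sum_tJ^t$.

**Step 1: observations create an averaging gap.** All proposals lie in $[0,1]$, so
$$J^t=\frac1K\sum_{i<l}k_i^tk_l^t(x_i^t-x_l^t)^2\ge0.$$
Condition on $\theta$, the past and $k^t$. The proposals are independent, so the conditional mean of $J^t$ is at least
$$\sum_i\frac{k_i^t(K-k_i^t)}K\,\mathrm{Var}(x_i^t).$$
In a live round, a bad proposal has variance $\frac14-g^2\ge\frac15$. Also $\mathbf 1\{k\ge1\}\le k/K+k(K-k)/K$ for integers $0\le k\le K$. Therefore
$$\mathbb EQ\le\mathbb EA/K+5\,\mathbb EJ.\tag{7}$$
In Case I, compare the arbiter with the idle provider. By (1) and (3),
$$\mathbb EJ\le rB+K\le2rB.\tag{8}$$

**Step 2: the tracking competitor.** For $\sigma=(i,\omega)$, define
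$$X_\sigma=\frac1{K\tau}\sum_{t\in\omega,\ t\text{ live}}(K-k_i^t)\in[0,1].$$
Let $\bar X$ be the average of $\mathbb E_{j,\sigma}X_\sigma$ over all $M(n-2)W$ choices of an epoch $j$ and a pair $\sigma$ in it.

Put $h^t=U(w^t)-\frac12$. In a live round, the anchor and its copies gain $-h^t$. Bad and good providers have mean gains $-h^t-g$ and $-h^t+g$. Frozen rounds contribute no regret. Comparing with the tracking competitor gives
$$rB\ge\tfrac12S\bar X+g\,\mathbb EA-\mathbb EH,\tag{9}$$
where $H=\sum_{t\text{ live}}k_n^th_+^t$ in Case I and $H=0$ in Case II.

To bound $H$ in Case I, let $y^t$ count the accesses to bad or good providers in a live round $t$. Then
$$Kh^{t+1}=\sum_ik_i^t\big(U(x_i^t)-\tfrac12\big)+J^t\le k_n^th_+^t+\tfrac12y^t+J^t.$$
The right side is nonnegative, so it also bounds $Kh_+^{t+1}$. Frozen rounds leave $h$ unchanged, and $h_+^0=0$. Telescoping gives
$$\sum_{t\text{ live}}(K-k_n^t)h_+^t\le\tfrac12(A+KM\tau)+J.$$
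In a live round $t\ge1$, the conditional mean of $k_n^t$ is at most $g/16$ times that of $K-k_n^t$. Using (5) and (8),
$$\mathbb EH\le\frac g{32}\mathbb EA+\frac S{32}+\frac g{16}\mathbb EJ\le\frac g2\mathbb EA+5rB.\tag{10}$$
Thus (9) gives $\frac12S\bar X+\frac g2\mathbb EA\le6rB$ in both cases. In particular,
$$\bar X\le\tfrac3{16},\qquad \mathbb EA\le12rB/g.\tag{11}$$

**Step 3: finding the windows requires observations.** Fix $\sigma=(i,\omega)$ in epoch $j$. Let $Q_\sigma$ be the contribution of provider $i$ and window $\omega$ to $Q$.

Consider the other coordinates of $\theta$ together with the observed history through the end of $\omega$. Under $\theta_j=\emptyset$ and $\theta_j=\sigma$, the transition laws differ only when $i$ is observed in a live round of $\omega$. Each such observation contributes relative entropy
$$2g\log\frac{1+2g}{1-2g}\le\frac{8g^2}{1-2g}\le11g^2.$$
The chain rule and Pinsker's inequality yield
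$$\mathbb E_{j,\sigma}X_\sigma\ge\mathbb E_{j,\emptyset}X_\sigma-g\sqrt{\tfrac{11}2\,\mathbb E_{j,\emptyset}Q_\sigma}.$$

Now $1-X_\sigma$ is at most the frozen fraction of $\omega$ plus $\sum_{t\in\omega}k_i^t/(K\tau)$. Take $\mathbb E_{j,\emptyset}$ and average over $(j,\sigma)$. The first term contributes at most $\frac18$, by (4), (5) and (6). The second contributes at most $1/(n-2)\le\frac12$. Jensen's inequality and (4) then give
$$\bar X\ge\frac38-g\sqrt{\frac{11\,\mathbb EQ}{M(n-2)W}}.$$
Combine this with (11), (5) and $M(n-2)\ge mn/6$. For a numerical constant $c_1>0$ that does not depend on $c$,
$$g\,r\,\mathbb EQ\ge c_1mn.\tag{12}$$

**Step 4: contradiction.** In Case I, (7), (8) and (11) give $\mathbb EQ\le12rB/(gK)+10rB$. Hence (12) implies
$$c_1\mu\le r^2(12/K+10g)\le2^{14}r^2(1/K+q+r)\le3\cdot2^{14}c^2\mu.$$
The last inequality uses the three terms in the definition of $F(q)$.

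In Case II, $Q\le B$ gives
$$c_1\mu\le2^{10}r^2\le2^{10}c^2\mu/q\le2^{24}c^2\mu.$$
Both conclusions are false for small enough $c$. This proves (a).

If $q\le r$, freezing can be omitted. Indeed, $h^t\le\frac12$ and fairness give $\mathbb EH\le qB/2\le rB$, which replaces (10).

#### Part (b)

If $q>\sqrt\mu$, then $mn/q\le F(q)$ and (a) suffices. Assume $q\le\sqrt\mu\le c$.

Use the common construction with candidates $2,\dots,n$ and no freezing. Bad providers propose $1$ and good providers propose $0$. A candidate that is never good is null. Set
$$M=\max\{1,\lfloor m/4\rfloor\},\qquad W=\Big\lceil\frac{8qB}{M(n-1)}\Big\rceil,\qquad \tau=\Big\lfloor\frac T{MW}\Big\rfloor.$$
By (3), $MW\le\mu T+16qT\le T$, so $\tau\ge T/(2MW)$.

For $\sigma=(i,\omega)$, the probability of accessing $i$ during $\omega$ is the same under $\theta_j=\sigma$ and $\theta_j=\emptyset$, because the two processes agree until the first such access. Under $\theta_j=\emptyset$, all but at most $M-1$ candidates are null. By (4), fairness and $m\le n$, the average of this probability over $(j,\sigma)$ is at most
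$$\frac{M-1}{n-1}+\frac{2qB}{M(n-1)W}\le\frac12.$$

The tracking competitor uses a best proposal in every round, and each missed good window costs at least $K\tau/2$. The average regret is therefore at least
$$M\cdot\tfrac12\cdot\tfrac12\cdot\tfrac{K\tau}2\ge\frac B{16W}.$$
Since $M(n-1)\ge mn/16$, this is at least $2^{-12}\min\{B,mn/q\}$. ∎

### A.2 Proof of Theorem 4.2

We omit the round index and use a prime for next-round values. Let $\mathbb E_t$ condition on the past and on the current proposals, but not on the arbiter's current draws.

**Step 0: invariants and fairness.** Suppose $\Lambda\le q/2$, as holds initially. Either $\varepsilon=\frac12$ or $2\varepsilon\Lambda>\kappa$. Hence
$$\varepsilon\ge r/4,\qquad \kappa/\varepsilon\le2(\Lambda+\kappa).\tag{13}$$
In particular, $\phi_i\le1$ and only $O(L)$ levels occur. Since $K\phi_i/n\le1$,
$$o_i\ge(1-\varepsilon)P_i\ge\frac{p_i}3,\qquad o_i\ge\frac{\varepsilon K\phi_i}{2n}\ge2\eta.\tag{14}$$
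Thus $|\eta\hat\Delta_i|\le\frac12$. Providers that remain unverified have $f_i\le1$, so
$$\Lambda'\le(1-\eta r)\Lambda+2\eta\kappa.\tag{15}$$
As $2\kappa/r=q/2$, the bound $\Lambda\le q/2$ persists.

If provider 1 is not null, no null provider is ever verified, so each has $p_i=0$. Their combined expected share of a round is at most $\Lambda+4\beta\le q$. The algorithm is therefore $q$-fair.

**Conventions.** Define
$$G=\frac{\langle k,\Delta\rangle}K,\quad a=\langle p,\Delta\rangle,\quad b=\langle P,\Delta\rangle,\quad s=\sum_ip_i\Delta_i^2,\quad v=\eta\sum_i\frac{p_i\Delta_i^2}{o_i}.$$
We apply Lemma B.1 to the $O(nL)$ sequences specified below. Choose $z=O(L)$ so that all its conclusions hold together with probability at least $1-1/B$, and work on this event.

Sums run over an arbitrary interval $I$ of rounds. Write $X\preceq Y$ if $X\le Y+C(r|I|+L^2/\eta)$. Note that $\eta,\beta,\kappa\le r$, and that $1/\eta$, $1/\kappa$, $1/\delta$ and $1/\zeta$ all have logarithm $O(L)$. We will show that
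$$\sum(\Delta_i-G)\preceq0\quad\text{for every provider }i.\tag{16}$$

Lemma B.1 with $Y=1/f_i$, for which $\mathbb E_tY=1-\eta\Delta_i$, gives
$$\sum\Delta_i\preceq\frac1\eta\sum\log f_i.\tag{17}$$

**Step 1: unverified competitors.** Suppose $i$ is still unverified at the end of $I$. Throughout $I$ we have $\lambda_i,\lambda_i'\in[\eta\kappa/n,1]$ and
$$\log\lambda_i'\ge\log\lambda_i+\log f_i+\eta(\varepsilon-r)-\eta^2.$$
Telescoping and (17) give $\sum(\Delta_i+\varepsilon)\preceq0$.

Next, $u'-u-G$ is zero in a pure round and at most one in a mixed round. Lemma B.1 with $X=\mathbf 1\{\text{mixed}\}$ yields $-\sum G\preceq\sum\varepsilon$. Adding the two bounds proves (16) in this case.

**Step 2: verified competitors.** Suppose $i$ is verified at the start of $I$, so that $p_i\ge\zeta/n$ throughout. At the next round of the same level, its weight is at least $(1-\zeta)p_if_i/Z$. Since $p_if_i/Z\le1$, the sum of $\log(f_i/Z)$ over the rounds of one level is at most $\log(n/\zeta)+2\zeta T$. Over all levels,
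$$\sum\log(f_i/Z)\le CL^2.$$
For $|x|\le\frac12$ we have $1/(1-x)\le1+x+2x^2$. Hence $\mathbb E_tZ\le1+\eta a+2\eta v$. Lemma B.1 with $Y=Z$, together with (17), gives
$$\sum\Delta_i\preceq\sum(a+2v).\tag{18}$$

From (14), for every provider $l$,
$$v\le3\beta K,\qquad \frac{\eta\psi_l}{o_l}\le\frac{2\beta}\varepsilon,\qquad v\le\frac{2\beta}\varepsilon\Big(s+\frac1B\Big)\le\frac{4\beta}\varepsilon.\tag{19}$$
Consider which term attains $\max(r,q,1/K)$.

- If it is $1/K$, the first bound gives $v\le r$.
- If it is $r$, the last bound and (13) give $v\le r$.
- If it is $q$, then $2\beta\le\kappa/25$, so (13) gives $2\beta/\varepsilon\le(\Lambda+\kappa)/12$.

Since $1/B\le r$, in all cases
$$v\le\Lambda s/12+r.\tag{20}$$

It remains to compare $a$ with $G$. We have $0\le\phi_l-\psi_l\le4\beta/\varepsilon$ and $a-\Delta_l\le1$, so
$$a-\mathbb E_tG\le(1-\varepsilon)(a-b)+\frac1n\sum_{l=1}^n\varepsilon\psi_l(a-\Delta_l)+4\beta.\tag{21}$$

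**Step 3: the cost of mixed rounds.** Fix a provider $l$ and a level $\varepsilon$. Let $I_\varepsilon$ be the rounds of $I$ at that level. On rounds of that level put
$$Y=\frac{p_lf_l/Z+\delta}{p_l+\delta}=1+\psi_l(f_l/Z-1),$$
and otherwise put $Y=1$. Mixing with $\mathrm{Unif}(\mathcal V)$ raises $\log(p_l+\delta)$ by at most $\zeta/\delta=1/T$. Telescoping therefore gives
$$\sum\log Y\ge\log\frac\delta{1+\delta}-1\ge-CL.$$

Let $x=\eta\hat\Delta_l$ and $y=\eta\langle p,\hat\Delta\rangle$. Jensen's inequality gives $1/Z\le1-y$. Thus
$$\frac{f_l}Z\le\frac{1-y}{1-x}=1+x-y+\frac{x(x-y)}{1-x}\le1+x-y+3x^2+y^2.$$
We have $\mathbb E_tx^2\le\eta^2/o_l$ and, by Jensen again, $\mathbb E_ty^2\le\eta v$. By (19), on $I_\varepsilon$,
$$\mathbb E_tY-1\le\eta\psi_l(\Delta_l-a)+10\eta\beta/\varepsilon.$$
Lemma B.1 now yields
$$\sum_{t\in I_\varepsilon}\varepsilon\psi_l(a-\Delta_l)\le C\varepsilon L/\eta+10\beta|I_\varepsilon|.$$
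Summing over levels, for every $l$,
$$\sum\varepsilon\psi_l(a-\Delta_l)\preceq0.\tag{22}$$

**Step 4: pure rounds cancel the variance.** Let $\ell=\sum_{l=1}^n\lambda_l(-\Delta_l)_+$. The definition of $P$ gives
$$a-b=\Lambda ub-u\langle\lambda,\Delta\rangle\le\Lambda ub+\ell.$$
A pure round on provider $l$ has $u'^2-u^2=2u\Delta_l+\Delta_l^2$. A mixed round has $u'^2-u^2\ge-1$. By (14),
$$\mathbb E_t[u'^2-u^2]\ge2(1-\varepsilon)ub+s/3-\varepsilon.$$
Since $\varepsilon\Lambda\le\kappa$, it follows that
$$(1-\varepsilon)(a-b)\le\frac\Lambda2\mathbb E_t[u'^2-u^2]+\ell+\frac\kappa2-\frac{\Lambda s}6.\tag{23}$$

For the first term, put $\Psi=\Lambda(1-u^2)\in[0,1]$. By (15),
$$\Lambda(u'^2-u^2)=\Psi-\Psi'+(\Lambda'-\Lambda)(1-u'^2)\le\Psi-\Psi'+2\eta\kappa.$$
Lemma B.1 with $X=-\Lambda(u'^2-u^2)$ then gives $\sum\Lambda\,\mathbb E_t[u'^2-u^2]\preceq0$.

For the second term, put $D=\sum_{l=1}^n\lambda_l(1-f_l)_+\in[0,\frac16]$. Since $x/(1+x)\ge2x/3$ on $[0,\frac12]$, we have $\mathbb E_tD\ge\frac23\eta\ell$. The update of $\lambda$ gives
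$$\Lambda'\le(1+\eta\varepsilon)(\Lambda-D)+\eta\kappa\le\Lambda-D+2\eta\kappa.$$
Hence $\sum D\le1+2\eta\kappa|I|$. Lemma B.1 with $Y=1-D$ gives $\sum\mathbb E_tD\le2\sum D+z$. Therefore $\sum\ell\preceq0$, and (23) becomes
$$\sum(1-\varepsilon)(a-b)\preceq-\sum\Lambda s/6.\tag{24}$$

**Step 5: conclusion.** Apply Lemma B.1 with $X=-G$, and combine (18), (21), (22), (24) and (20). For a provider verified at the start of $I$,
$$\sum(\Delta_i-G)\preceq\sum\big(2v-\Lambda s/6\big)\preceq0.$$
A general interval splits into the rounds before $i$ is verified, the round in which it is verified, and the later rounds. This proves (16).

Sum (16) over the at most $m$ segments of the best competitor and multiply by $K$. The failure event contributes at most one to $R_B$. Since $K/\eta=n/\beta$, we obtain $R_B\le C(rB+mnL^2/\beta)$.

For the bound on $R^\star(q)$, let $r=LF(q)/B\ge1/B$. If $r>1$ or $q<1/B$, it suffices to always access provider 1, which is $q$-fair and has regret at most $B$. Otherwise, the definition of $F$ gives $r^2\max(r,q,1/K)\ge L^2mn/B$. Hence
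$$mnL^2/\beta\le200\big(rB+L^2mn/q\big).$$
Together with $R_B\le B$, this proves the claim. ∎

### A.3 Proof of Proposition 5.1

Let $t_0$ be the first round with $|w^t|\le\frac12$. The model never leaves this interval, and it enters it after any round that avoids provider $n$.

During any fixed number $t_1$ of initial rounds, $p^t$ tends to the uniform distribution as $\eta,\alpha\to0$, uniformly over the draws. Each of these rounds then avoids provider $n$ with conditional probability at least $4^{-K}$. So, for small $\eta$ and $\alpha$, with probability at least $1-(1-4^{-K})^{t_1}$ we have $t_0\le t_1$ and $p_n^{t_0}\ge1/(2n)$. Since $t_1$ is arbitrary, it suffices to work on this event.

From $t_0$ on, $\Delta_i^t=(w^t)^2-\frac14\le0$ for $i<n$, while $\Delta_n^t=0$. In (2), therefore, $\tilde p\le p^t$ and $\tilde p_n=p_n^t$. Let
$$\Sigma=\sum_i\max\{\alpha/n,\tilde p_i\}\le1.$$
As long as $p_n^t>\alpha/n$, normalization forces $\chi\ge1$, and then $1\le\chi\Sigma$. Hence
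$$p_n^{t+1}\ge p_n^t/\Sigma\ge p_n^t+p_n^t(1-\Sigma).\tag{25}$$
By induction, $p_n^t$ is nondecreasing from $t_0$ on.

Fix $\epsilon\in(0,1)$ and suppose $p_n^t\le1-\epsilon$. With probability at least $\epsilon/(4n)$, the first draw is provider $n$ and the second is another provider whose proposal $x$ satisfies $xw^t\le0$. Then $|w^{t+1}|\le(K-1)/(2K)$, so $\Delta_i^{t+1}\le-1/(4K)$ for all $i<n$.

If still $p_n^{t+1}\le1-\epsilon$, some $i<n$ has $p_i^{t+1}\ge\epsilon/n$. It is accessed with probability at least $\epsilon/n$, in which case $\tilde p_i\le p_i^{t+1}e^{-\eta/(4K^2)}$. For small $\alpha$ and $\eta$, this implies $1-\Sigma\ge\epsilon\eta/(8nK^2)$ in round $t+1$.

By (25), in each pair of rounds, with conditional probability at least $\epsilon^2/(4n^2)$, the value $p_n$ either exceeds $1-\epsilon$ or rises by at least $\epsilon\eta/(16n^2K^2)$. For fixed $n,K,\epsilon$, it thus exceeds $1-\epsilon$ after $O(1/\eta)=o(T)$ rounds in expectation, and stays above it. Letting $\epsilon\to0$ completes the proof. ∎

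## B. Useful Lemma

The following standard inequality is included for completeness.

**Lemma B.1.** *Let $(\mathcal F^t)$ be a filtration and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F^t]$. For $0\le t<T$, let $Y^t>0$ be integrable and $\mathcal F^{t+1}$-measurable. With probability at least $1-T^2e^{-z}$, every interval $I$ satisfies*
$$\sum_{t\in I}\log Y^t\le\sum_{t\in I}(\mathbb E_tY^t-1)+z.$$
*In particular, let $X^t\in[-1,1]$ be $\mathcal F^{t+1}$-measurable and let $0<\eta\le1$. With the same probability, every interval $I$ satisfies*
$$\sum_{t\in I}X^t\le\sum_{t\in I}\mathbb E_tX^t+\eta|I|+z/\eta.$$

*Proof.* For a fixed interval, $\prod_{t\in I}Y^t/\mathbb E_tY^t$ has mean one. Apply Markov's inequality, the bound $\log y\le y-1$, and a union bound over intervals. For the second statement, take $Y^t=e^{\eta X^t}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. ∎
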